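\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{A short convergence proof for the inertial three-operator splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The inertial three-operator splitting algorithm computes a zero of $A+B+C$ in a real Hilbert space, where $A$ and $B$ are maximally monotone and $C$ is cocoercive. We give a short proof of the convergence theorem of Cui, Tang and Yang for this algorithm, including its weak and strong convergence statements for the resolvent sequences. The inertia is handled by one identity, which shows that a sum of two squared norms decreases at every step. The three operators are handled by one inequality. Apart from basic Hilbert space facts, the proof quotes only Minty's theorem and Opial's lemma. It does not need the inertial parameters to be nondecreasing, and the same identity gives the companion theorem with a summability hypothesis.

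\section{Introduction}

Splitting algorithms solve a monotone inclusion by working with one operator at a time. Throughout this paper, $H$ is a real Hilbert space, $A,B:H\to 2^H$ are maximally monotone, and $C:H\to H$ is $\beta$-cocoercive. For the problem
\begin{equation}\label{problem}
\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx,
\end{equation}
Davis and Yin \cite{DY} introduced the operator
\begin{equation}\label{defT}
T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}).
\end{equation}
They showed that $T$ is averaged for $\gamma\in(0,2\beta)$, and that $J_{\gamma B}$ maps its fixed points onto the solutions of \eqref{problem}. Dao and Phan \cite{DP} and Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} extended the convergence of the relaxed iteration to $\gamma\in(0,4\beta)$. Resolvents need not be weakly continuous, so the weak convergence of the approximate solutions requires an argument of its own. For $C=0$ this is due to Svaiter \cite{S11,S18}.

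Inertial methods for monotone inclusions go back to Alvarez and Attouch \cite{AA}. For a fixed point problem they take the form of the inertial Krasnoselskii--Mann (iKM) iteration
\begin{equation}\label{iKM}
\left\{
\begin{aligned}
y^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
z^{k+1}&=y^k-\lambda_k(y^k-Ty^k).
\end{aligned}
\right.
\end{equation}
Maing\'e \cite{Ma} proved weak convergence when $\sum_k\alpha_k\|z^k-z^{k-1}\|^2<+\infty$. Bo\c{t}, Csetnek and Hendrich \cite{BCH} replaced this hypothesis by conditions on the parameters alone. Cui, Tang and Yang \cite{CTY} applied these two results to the operator \eqref{defT}, and went on to prove weak and strong convergence of the approximate solutions. A theorem very close to their main one was obtained independently by Cevher, V\~u and Yurtsever \cite{CVY}.

The analysis of \eqref{iKM} has since been refined in \cite{AC20,Do,MFP,CP}. The simplest treatment we know is that of Maul\'en, Fierro and Peypouquet \cite[Section 2]{MFP}. As in \cite{AA,BCH}, it uses a fixed point $p$ and an energy of the form
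\begin{equation}\label{old}
\|z^k-p\|^2-\alpha_{k-1}\|z^{k-1}-p\|^2+\nu_k\|z^k-z^{k-1}\|^2.
\end{equation}
The negative term has three costs. The sequence $\{\alpha_k\}$ is assumed nondecreasing to make \eqref{old} decrease. A separate argument shows that \eqref{old} is nonnegative. A further argument, which sums the positive parts of the increments of $\|z^k-p\|^2$, shows that $\|z^k-p\|$ converges. After this, the approximate solutions remain to be treated. In \cite{CTY,CVY,S18} this is done by quoting a closedness theorem for sums of monotone operators, and in \cite{AT} by constructing a maximally monotone operator on $H^3$.

Our aim is to prove the main theorem of \cite{CTY} without these steps. We replace \eqref{old} by
\begin{equation}\label{new}
\|z^k+e^k-p\|^2+\|e^k\|^2,\qquad
e^k=(\alpha_k+\alpha_k\alpha_{k+1}+\cdots)(z^k-z^{k-1}).
\end{equation}
Here $e^k$ is the total displacement that inertia alone would still produce if $T$ were replaced by $I$ from step $k$ on. Completing one square shows that \eqref{new} decreases. Thus the pairs $(z^k+e^k,e^k)$ are Fej\'er monotone in $H\times H$, and the proof ends as it does without inertia. The approximate solutions are then treated directly from the definition of maximal monotonicity. The origins of the ingredients are recorded in Remarks \ref{credit1} and \ref{credit2}.

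Section 2 contains the definitions and two lemmas on the operator $T$. Section 3 proves the convergence theorems and derives those of \cite{CTY} from them. Section 4 concludes.

\section{Preliminaries}

We write $\to$ for strong and $\wto$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. The domain, graph, zeros and fixed points of an operator are denoted by $\dom$, $\gra$, $\zer$ and $\Fix$.

\begin{definition}[\cite{BC}]
An operator $M:H\to2^H$ is \emph{monotone} if $\ip{x-x'}{u-u'}\ge0$ for all $(x,u),(x',u')\in\gra M$. It is \emph{maximally monotone} if, in addition, no pair can be added to $\gra M$ without losing this property. It is \emph{uniformly monotone on} $S\subset\dom M$ if
\[
\ip{x-x'}{u-u'}\ge\psi(\|x-x'\|)\qquad(x,x'\in S,\ u\in Mx,\ u'\in Mx')
\]
for some nondecreasing $\psi:[0,+\infty)\to[0,+\infty]$ that vanishes only at $0$.
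\end{definition}

\begin{definition}[\cite{BC}]
An operator $C:H\to H$ is \emph{$\beta$-cocoercive}, with $\beta>0$, if $\ip{x-x'}{Cx-Cx'}\ge\beta\|Cx-Cx'\|^2$ for all $x,x'\in H$.
\end{definition}

As in \cite{CTY}, $C$ is \emph{demiregular} at $x$ if $x^k\wto x$ and $Cx^k\to Cx$ imply $x^k\to x$. We quote two classical results.

\begin{lemma}\label{classical}
\emph{(i) (Minty \cite{Mi})} If $M$ is maximally monotone and $\gamma>0$, then $J_{\gamma M}=(I+\gamma M)^{-1}$ is single-valued, defined on all of $H$, and $1$-Lipschitz.

\noindent\emph{(ii) (Opial \cite{Op}; see \cite[Lemma 2.47]{BC})} Let $\emptyset\ne F\subset H$. If $\|y^k-p\|$ converges for every $p\in F$, and every weak cluster point of $\{y^k\}$ lies in $F$, then $\{y^k\}$ converges weakly to a point of $F$.
\end{lemma}

From now on,
\[
\gamma\in(0,4\beta),\qquad \kappa=2-\frac{\gamma}{2\beta}>0.
\]
To each $y\in H$ we attach the vectors
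\begin{equation}\label{vectors}
\begin{gathered}
x_B=J_{\gamma B}y,\qquad x_A=J_{\gamma A}(2x_B-y-\gamma Cx_B),\qquad r=x_B-x_A,\\
b=y-x_B,\qquad c=\gamma Cx_B,\qquad a=r-b-c.
\end{gathered}
\end{equation}
Then $r=y-Ty$, and the definition of the resolvent gives $b\in\gamma Bx_B$ and $a\in\gamma Ax_A$.

If $y\in\Fix T$, then $x_A=x_B$ and $a+b+c=0$, so $J_{\gamma B}y\in\zer(A+B+C)$. Conversely, suppose $u+v+Cx=0$ with $u\in Ax$ and $v\in Bx$. For $y=x+\gamma v$ we get $x_B=x$ and $x_A=J_{\gamma A}(x+\gamma u)=x$. Hence $\Fix T\neq\emptyset$ exactly when \eqref{problem} has a solution.

\begin{lemma}\label{four}
Let $y,y'\in H$. Write $\Delta y=y-y'$, and let $\Delta r,\Delta a,\dots$ be the corresponding differences of the vectors \eqref{vectors}. Then
\begin{equation}\label{key}
\ip{\Delta r}{\Delta y}\ge\frac{\kappa}{2}\|\Delta r\|^2+\ip{\Delta a}{\Delta x_A}+\ip{\Delta b}{\Delta x_B}
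+\frac{\beta}{\gamma}\Big\|\Delta c-\frac{\gamma}{2\beta}\Delta r\Big\|^2,
\end{equation}
and each of the four terms on the right is nonnegative.
\end{lemma}

\begin{proof}
Since $y=r+x_A+b$ and $r=a+b+c=x_B-x_A$,
\begin{align*}
\ip{\Delta r}{\Delta y}
&=\|\Delta r\|^2+\ip{\Delta a+\Delta b+\Delta c}{\Delta x_A}+\ip{\Delta x_B-\Delta x_A}{\Delta b}\\
&=\|\Delta r\|^2+\ip{\Delta a}{\Delta x_A}+\ip{\Delta b}{\Delta x_B}+\ip{\Delta c}{\Delta x_B-\Delta r}.
\end{align*}
The two middle terms are nonnegative by monotonicity. By cocoercivity, the last term is at least
\[
\frac{\beta}{\gamma}\|\Delta c\|^2-\ip{\Delta c}{\Delta r}
=\frac{\beta}{\gamma}\Big\|\Delta c-\frac{\gamma}{2\beta}\Delta r\Big\|^2-\frac{\gamma}{4\beta}\|\Delta r\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{limit}
Let $\{y^k\}$ be any sequence in $H$, with attached vectors $x_A^k,x_B^k,r^k,a^k,b^k,c^k$. Suppose that $y^k\wto z^*$ and $r^k\to0$. Then $z^*\in\Fix T$, and $\{x_A^k\}$ and $\{x_B^k\}$ converge weakly to $x^*=J_{\gamma B}z^*\in\zer(A+B+C)$. Both converge strongly in each of the following cases:

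\noindent\emph{(a)} $A$ is uniformly monotone on all nonempty bounded subsets of $\dom A$;

\noindent\emph{(b)} $B$ is uniformly monotone on all nonempty bounded subsets of $\dom B$;

\noindent\emph{(c)} $C$ is demiregular at all points of $\zer(A+B+C)$.
\end{lemma}

\begin{proof}
Mark the vectors attached to $z^*$ with a star, and apply \eqref{key} to $y^k$ and $z^*$. The left side $\ip{r^k-r^*}{y^k-z^*}$ tends to $0$, so all four terms on the right tend to $0$. The first gives $r^*=0$, that is, $z^*\in\Fix T$ and $x_A^*=x_B^*=x^*$. The other three give
\begin{equation}\label{three}
\ip{a^k-a^*}{x_A^k-x^*}\to0,\qquad \ip{b^k-b^*}{x_B^k-x^*}\to0,\qquad c^k\to c^*.
\end{equation}

The sequence $x_A^k=J_{\gamma B}y^k-r^k$ is bounded. Take any subsequence along which $x_A^k-x^*$ has a weak limit $w$. By \eqref{vectors},
\[
a^k-x_A^k=2r^k-y^k-c^k\wto-z^*-c^*=a^*-x^*,
\]
so $a^k-a^*\wto w$ along the same subsequence. Let $G=\gra(\gamma A)-(x^*,a^*)$, which is the graph of a maximally monotone operator. For every $(u,v)\in G$, the first limit in \eqref{three} gives, along the subsequence,
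\[
0\le\ip{x_A^k-x^*-u}{a^k-a^*-v}\to\ip{w-u}{w-v}-\|w\|^2.
\]
In particular $\ip{w-u}{w-v}\ge0$ on $G$, so $(w,w)\in G$ by maximality. Taking $(u,v)=(w,w)$ now gives $w=0$. Therefore $x_A^k\wto x^*$ and $x_B^k=x_A^k+r^k\wto x^*$.

In case (a), let $\psi$ be a modulus for $A$ on the bounded set $\{x^*\}\cup\{x_A^k\}_k$. Then $\gamma\psi(\|x_A^k-x^*\|)\le\ip{a^k-a^*}{x_A^k-x^*}\to0$, so $x_A^k\to x^*$. In case (b), the second limit in \eqref{three} gives $x_B^k\to x^*$ in the same way. In case (c), the third limit says that $Cx_B^k\to Cx^*$, so $x_B^k\to x^*$. In each case the other sequence follows, because $x_B^k-x_A^k\to0$.
\end{proof}

\begin{remark}\label{credit1}
Inequality \eqref{key} is the averagedness estimate of \cite{DY} in the inner product form of \cite[Lemma 3.2]{AT}, with all remainder terms kept. Strong convergence is also read off from that inequality in \cite{AT}. The first step of Lemma \ref{limit} is the usual proof of demiclosedness. The maximality argument is a classical device, found for example in Brezis, Crandall and Pazy \cite{BCP}. Because \eqref{three} separates the three operators, it can be applied here to $A$ alone.
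\end{remark}

\section{Convergence of the inertial three-operator splitting algorithm}

The algorithm of \cite{CTY} is the iteration \eqref{iKM} for the operator \eqref{defT}.

\begin{algorithm}\label{alg}
Given $z^{-1},z^0\in H$, compute for $k=0,1,2,\dots$
\[
\left\{
\begin{aligned}
y^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
x_B^k&=J_{\gamma B}y^k,\\
x_A^k&=J_{\gamma A}(2x_B^k-y^k-\gamma Cx_B^k),\\
z^{k+1}&=y^k+\lambda_k(x_A^k-x_B^k).
\end{aligned}
\right.
\]
\end{algorithm}

We first state the theorem under the hypotheses that the proof uses. Corollary \ref{source} then checks that they follow from those of \cite{CTY}.

\begin{theorem}\label{main}
Suppose that $\zer(A+B+C)\ne\emptyset$ and $\gamma\in(0,4\beta)$. Assume that $0\le\alpha_k\le\alpha<1$ and $0<\underline\lambda\le\lambda_k\le\overline\lambda$ for all $k\ge1$, where
\begin{equation}\label{cond}
\overline\lambda<\Big(2-\frac{\gamma}{2\beta}\Big)\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.
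\end{equation}
Then the sequences of Algorithm \ref{alg} have the following properties.

\noindent\emph{(i)} $z^k\wto z^*$ for some $z^*\in\Fix T$.

\noindent\emph{(ii)} $x_B^k\wto J_{\gamma B}z^*\in\zer(A+B+C)$.

\noindent\emph{(iii)} $x_A^k\wto J_{\gamma B}z^*$.

\noindent\emph{(iv)} Under any of the conditions \emph{(a)}, \emph{(b)}, \emph{(c)} of Lemma \ref{limit}, $\{x_A^k\}$ and $\{x_B^k\}$ converge strongly to $J_{\gamma B}z^*$.
\end{theorem}

\begin{proof}
Put $\theta=\alpha/(1-\alpha)$. Condition \eqref{cond} says that
\[
\eta:=\kappa/\overline\lambda-(1+\theta+2\theta^2)>0.
\]
For $k\ge1$ let $s_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$, so that
\begin{equation}\label{s}
0\le s_k\le\theta,\qquad s_k=\alpha_k(1+s_{k+1}).
\end{equation}
Fix $p\in\Fix T$ and define
\[
e^k=s_k(z^k-z^{k-1}),\qquad E_k=\|z^k+e^k-p\|^2+\|e^k\|^2.
\]

Let $m^k=y^k-z^k$ and $q^k=\lambda_kr^k$, so that $z^{k+1}-z^k=m^k-q^k$. For a fixed $k$, abbreviate $m=m^k$, $q=q^k$ and $s=s_{k+1}$. By \eqref{s},
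\begin{equation}\label{step}
\begin{aligned}
e^k&=(1+s)m,&\qquad z^k+e^k&=y^k+sm,\\
e^{k+1}&=s(m-q),&\qquad z^{k+1}+e^{k+1}&=y^k+sm-(1+s)q.
\end{aligned}
\end{equation}
Hence
\[
E_k-E_{k+1}=2(1+s)\ip{q}{y^k-p+sm}+(1+s)^2\big(\|m\|^2-\|q\|^2\big)-s^2\|m-q\|^2.
\]
The terms containing $m$ add up to $(1+2s)(\|m\|^2+2s\ip{m}{q})$. Completing this square gives the identity
\begin{equation}\label{identity}
\begin{split}
E_k-E_{k+1}={}&(1+s)\big[2\ip{q}{y^k-p}-(1+s+2s^2)\|q\|^2\big]\\
&+(1+2s)\|m+sq\|^2.
\end{split}
\end{equation}
Lemma \ref{four}, applied to $y^k$ and $p$, yields
\begin{equation}\label{coco}
2\ip{q}{y^k-p}\ge\kappa\lambda_k\|r^k\|^2\ge(\kappa/\overline\lambda)\|q\|^2.
\end{equation}
Since $0\le s\le\theta$, we conclude that
\[
E_k-E_{k+1}\ge\eta\|q^k\|^2+\|m^k+s_{k+1}q^k\|^2.
\]
As $E_k\ge0$, it follows that
\begin{equation}\label{outcome}
\{E_k\}\text{ converges},\qquad q^k\to0,\qquad m^k\to0.
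\end{equation}

By \eqref{step}, $\sqrt{E_k}$ is the norm of $(y^k-p,0)+(s_{k+1}m^k,(1+s_{k+1})m^k)$ in $H\times H$. The second summand tends to $0$, so $\|y^k-p\|$ converges, for every $p\in\Fix T$. Also $\|r^k\|\le\|q^k\|/\underline\lambda\to0$. Lemma \ref{limit}, applied to subsequences, therefore places every weak cluster point of $\{y^k\}$ in $\Fix T$. By Opial's lemma, $y^k\wto z^*\in\Fix T$, and so $z^k=y^k-m^k\wto z^*$. This is (i). Lemma \ref{limit}, applied to the whole sequence, gives (ii)--(iv).
\end{proof}

\begin{corollary}[{\cite[Theorem 3.1]{CTY}}]\label{source}
Suppose that $\zer(A+B+C)\ne\emptyset$, $\overline\varepsilon\in(0,1)$ and $\gamma\in(0,2\beta\overline\varepsilon)$. Let $\{\alpha_k\}_{k\ge1}$ be nondecreasing, with $\alpha_1=0$ and $\alpha_k\le\alpha<1$. Let $\underline\lambda,\sigma,\delta>0$ satisfy $\delta>\frac{\alpha^2(1+\alpha)+\alpha\sigma}{1-\alpha^2}$ and, for all $k\ge1$,
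\[
\underline\lambda\le\lambda_k\le\overline\lambda:=(2-\overline\varepsilon)\frac{\delta-\alpha\mu}{\delta(1+\mu)},
\qquad\text{where }\mu=\alpha(1+\alpha)+\alpha\delta+\sigma.
\]
Then conclusions \emph{(i)--(iv)} of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
We have $0<\delta-\alpha\mu\le\delta$ and $1-\alpha+2\alpha^2\le(1-\alpha)^2+(\mu-\alpha\delta)$. Thus
\begin{align*}
(1-\alpha+2\alpha^2)(\delta-\alpha\mu)&\le(1-\alpha)^2\delta+(\mu-\alpha\delta)(\delta-\alpha\mu)\\
&=(1-\alpha)^2\delta(1+\mu)-\alpha(\mu-\delta)^2.
\end{align*}
Dropping the last term and using $2-\overline\varepsilon<\kappa$ gives \eqref{cond}.
\end{proof}

Identity \eqref{identity} also covers the case of a summability hypothesis. The weights $s_k$ occur only in the analysis, so $\alpha_k$ may be chosen as a function of the iterates.

\begin{theorem}\label{main2}
Theorem \ref{main} remains true when \eqref{cond} is replaced by
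\[
\overline\lambda<2-\frac{\gamma}{2\beta}\qquad\text{and}\qquad\sum_{k\ge1}\alpha_k\|z^k-z^{k-1}\|^2<+\infty.
\]
\end{theorem}

\begin{proof}
Substituting $\|m+sq\|^2=(1+s)(\|m\|^2+s\|q\|^2)-s\|m-q\|^2$ in \eqref{identity} gives
\[
E_k-E_{k+1}=(1+s)\big[2\ip{q}{y^k-p}-\|q\|^2+(1+2s)\|m\|^2\big]-\xi_k,
\]
where $\xi_k=s_{k+1}(1+2s_{k+1})\|z^{k+1}-z^k\|^2$. By \eqref{s},
\[
0\le\xi_k\le(1+\theta)(1+2\theta)\,\alpha_{k+1}\|z^{k+1}-z^k\|^2,
\]
so $\{\xi_k\}$ is summable. By \eqref{coco}, the nonnegative sequence $E_k+\sum_{j\ge k}\xi_j$ decreases at step $k$ by at least $(\kappa/\overline\lambda-1)\|q^k\|^2+\|m^k\|^2$. This gives \eqref{outcome}, and the last paragraph of the proof of Theorem \ref{main} applies unchanged.
\end{proof}

Taking $\gamma\in(0,2\beta)$ and $\overline\lambda=1$ recovers \cite[Theorem 3.2]{CTY}.

\begin{remark}
We have made explicit some conventions that are implicit in \cite{CTY}. The existence of a solution is used in the proofs there, and it is necessary for (i). In (ii)--(iv), $z^*$ must be the limit in (i) and not an arbitrary fixed point, as $A=B=C=0$ shows.

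The second theorem of \cite{CTY} is printed with $\alpha\le1$ and no condition on $\gamma$. We read it with $\alpha<1$ and $\gamma<2\beta$, as in the results on which it rests, because the literal statement fails in $H=\mathbb R$. If $A=B=C=0$, $\alpha_k=\frac{k+1}{k+2}$ and $z^0-z^{-1}=1$, then $z^k-z^{k-1}=\frac1{k+1}$ is square summable but $z^k\to+\infty$. If $A=B=0$, $C=I$, $\gamma=4$, $\alpha_k=0$ and $\lambda_k=\frac12$, then $z^{k+1}=-z^k$.
\end{remark}

\begin{remark}\label{credit2}
The numbers $1+s_k$ are the weights $t_k$ of Attouch and Cabot \cite{AC18,AC20}. In \cite{AC20} they serve to treat general inertial sequences under conditions that link consecutive parameters. The point $z^k+e^k$ is familiar in convex minimization, where its squared distance to a solution is combined with function values \cite{BT,GFJ,AC18}. Energies made of a shifted distance and a kinetic term are also common for damped second-order dynamics. The threshold in \eqref{cond} is known as well: for nondecreasing $\{\alpha_k\}$ and convergent $\{\lambda_k\}$ it corresponds to \cite[(18) and (32)]{MFP}.

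What we have not found in earlier work is identity \eqref{identity}. It shows that adding exactly $\|e^k\|^2$ makes each step depend on the inertial parameters only through the single coefficient $s_{k+1}\in[0,\theta]$. Consecutive parameters therefore never have to be compared.
\end{remark}

Finally, the results of \cite{CTY} on convex minimization follow by the usual specialization.

\begin{corollary}
Let $f,g:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $h:H\to\mathbb R$ be convex with a $1/\beta$-Lipschitz gradient. Take $A=\partial f$, $B=\partial g$ and $C=\nabla h$, and assume the hypotheses of Theorem \ref{main} or Theorem \ref{main2}. Then \emph{(i)--(iv)} hold, and $J_{\gamma B}z^*$ minimizes $f+g+h$. In particular, $\{x_A^k\}$ and $\{x_B^k\}$ converge strongly if $f$ or $g$ is uniformly convex on all nonempty bounded subsets of the domain of its subdifferential.
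\end{corollary}

\begin{proof}
The operators $\partial f$ and $\partial g$ are maximally monotone, and $\nabla h$ is $\beta$-cocoercive by the Baillon--Haddad theorem \cite{BC}. Adding the three subgradient inequalities shows that a zero of $A+B+C$ is a minimizer. Uniform convexity of $f$ on $S$ with modulus $\psi$ gives
\[
f\big(\tfrac{x+x'}2\big)\le\tfrac12f(x)+\tfrac12f(x')-\tfrac14\psi(\|x-x'\|)\qquad(x,x'\in S).
\]
For $u\in\partial f(x)$ and $u'\in\partial f(x')$, the left side is at least $\frac12f(x)+\frac12f(x')-\frac14\ip{x-x'}{u-u'}$. So $\partial f$ is uniformly monotone on $S$. The same argument applies to $g$.
\end{proof}

\section{Conclusions and future works}

The convergence of Algorithm \ref{alg} rests on two short computations. Identity \eqref{identity} reduces the inertial iteration to Fej\'er monotonicity. Inequality \eqref{key} supplies the descent, identifies the weak limits and gives strong convergence. The identity uses only the form \eqref{iKM} of the iteration, so it is available for any other operator $T$. It would be interesting to find a similar sum of squares for schemes with several inertial terms, or with two different extrapolations as in \cite{CP}.

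\end{document}
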